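# Capacity and Error Correction in Pulse-Gated Synfire Chains of Stochastic Sigmoidal Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Pulse gating allows a feedforward chain of neural populations to pass on a graded amplitude. Spiking noise and the curvature of the neuronal response both degrade this amplitude. Here, we determine how much of it the best gating can preserve. We consider $L$ uniformly coupled layers of $N$ identical neurons, which fire independently, with a smooth sigmoidal probability, in at most $d$ time bins opened by a gate. Gates have bounded height and do not depend on the signal. Otherwise they may have any shape and overlap, and may vary between layers. For every sigmoid, every fixed $d\ge2$, and sufficiently strong synapses and gates, we prove that the capacity is
$$\max\Big\{\tfrac12\log\frac NL,\ \tfrac13\log\frac{N}{\log L},\ 0\Big\}+o(\log N),$$
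uniformly in $L$. In particular, gating alone corrects errors: $N^{1/3-\varepsilon}$ amplitudes can be carried across $\exp(N^{\varepsilon})$ layers, and the exponent $1/3$ is optimal. For single-bin gates, the same law holds exactly when the sigmoid has positive Schwarzian derivative somewhere. If the Schwarzian is negative everywhere, as for logistic neurons, the single-bin capacity is only $\log_+(\sqrt N/L)+O(1)$.

## Introduction

Synfire chains are a standard model for the propagation of synchronous spiking [1]. In their usual regime, a volley either dies or converges to a stereotyped packet, and its initial amplitude is forgotten [2]. Background activity can help firing rates to propagate [3], but both simulations [4] and cultured networks [5] indicate that rate codes are hard to maintain over many layers.

Sornborger, Wang and Tao found that suitably timed gating pulses transfer amplitudes exactly in a threshold-linear mean-field model [6]. The same authors extended this to overlapping pulses in the synfire-gated synfire chain (SGSC), where a second chain supplies the gates, and tested its robustness over twelve layers by simulation [7]. A later Fokker–Planck analysis attributed graded transfer to an approximate line attractor near a cusp [8], and the mutual information of such chains has been studied numerically [9].

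These mechanisms aim to make each transfer as close to the identity as possible. But noise accumulates along a line attractor [10], so even an exact transfer eventually loses the signal. Saturation can protect a binary message in a feedforward chain [11], and Markov chain models of finite layers describe the drift toward all-or-none firing [12, 13]. Established ways of protecting many levels use additional machinery, such as banks of bistable units [14] or relays that may process their input arbitrarily [15]. The graded chain of an SGSC has only identical neurons, uniform synapses, and gates that never see the signal. This leaves open how many amplitudes it can carry, and how far.

Here, we answer this question for a finite-population version of the SGSC rate model with an arbitrary smooth sigmoidal response. We prove an upper bound that holds for all pulse shapes and overlaps with a fixed number of time bins. We then show that, when synapses and gates are strong enough, two-bin gates attain it to leading order. In deep chains, the schedule that does so is an error-correcting code implemented by the gates.

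Finally, we treat single-bin gates, where the capacity depends on the sign of the Schwarzian derivative of the response.

## Results

A *sigmoid* is a smooth function $f:\mathbb R\to(0,1)$ with $f'>0$. Layer $0$ emits one volley of amplitude $X_0\in[0,1]$. Each layer $j\ge1$ has $N$ neurons and is gated in at most $d$ time bins. In bin $l$, each neuron fires independently with probability $f(u_{j,l})$, and $X_{j,l}$ is the fraction that fire. The inputs are
$$u_j=W_jX_{j-1}+h_j. \tag{1}$$
The gate heights $h_{j,l}$ lie in $[-H,H]$. The entries of $W_j$ lie in $[0,S]$, where $S$ is the synaptic strength, and are set by the gate timing (see Materials and Methods).

A *schedule* specifies all times and heights in advance. The capacity is
$$\mathcal C_d(N,L)=\sup I(X_0;X_L),$$
where the supremum runs over schedules and distributions of $X_0$.

Throughout, $N,L\ge10$, logarithms are natural, and $\log_+=\max(\log,0)$. Positive constants $c,C$ may depend on $f,d,S,H$, but not on $N$, $L$ or the schedule. *Strong coupling* means that $S$ and $H$ exceed thresholds depending only on $f$. Put
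$$\Gamma(N,L)=\max\Big\{\tfrac12\log\frac NL,\ \tfrac13\log\frac{N}{\log L},\ 0\Big\}.$$

**Theorem 1 (capacity).** *Let $f$ be any sigmoid.*

*(a) For every $d$, $S$ and $H$,*
$$\mathcal C_d(N,L)\le\Gamma(N,L)+\tfrac13\log\log N+C.$$

*(b) If $d\ge2$ and coupling is strong, then $\mathcal C_d(N,L)=\Gamma(N,L)+o(\log N)$ as $N\to\infty$, uniformly in $L$.*

The first term of $\Gamma$ describes noise accumulating in a linear chain. The second takes over near $L=N^{1/3}$, after which the capacity hardly decreases.

The exponent $1/3$ has a simple interpretation. If $K$ levels share a bounded range, a typical gap is at most of order $1/K$. Across such a gap the response is linear to relative accuracy $1/K$, so the nonlinearity needs about $K$ layers to restore a level. The noise accumulated meanwhile, $\sqrt{K/N}$, must stay below $1/K$.

The next result shows that this rate of restoration can nearly be achieved. It involves the Schwarzian derivative
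$$\operatorname{Sch}f=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2=-\frac{2w''}{w},\qquad w=(f')^{-1/2}.$$

**Theorem 2 (error correction by gating).** *Suppose that coupling is strong, and that either $d\ge2$ or $\operatorname{Sch}f>0$ somewhere. For every $\delta\in(0,1)$ and all sufficiently large $K$, there are $K$ input amplitudes and a schedule, periodic after its first gate, with the following property. For all $N\ge K^{3+\delta}$ and all $L$, the input can be identified from $X_L$ with error probability at most*
$$L\exp\big(-N/K^{3+\delta}\big).$$
*This remains true if every entry of every $W_j$ and $h_j$ is perturbed by at most $K^{-2-\delta}$.*

The schedule moves all the levels back and forth as if on a conveyor belt. Each level is corrected as it passes through one region in which the gaps are magnified. The tolerance to parameter errors does not depend on $L$.

For brief gates, with $d=1$, the shape of the sigmoid matters.

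**Theorem 3 (brief gates).** *Suppose that coupling is strong. (The upper bounds do not require this.)*

*(a) If $\operatorname{Sch}f<0$ everywhere, then*
$$\mathcal C_1(N,L)=\log_+(\sqrt N/L)+O(1).$$

*(b) If $\operatorname{Sch}f\le0$ everywhere, then*
$$\mathcal C_1(N,L)\le\tfrac12\log_+(N/L)+C,$$
*with equality up to $O(1)$ if $f$ is affine on an interval. Moreover, $\mathcal C_1(N,L)\le\log2+Ce^{-cL/N}$ for $L\ge N$.*

*(c) If $\operatorname{Sch}f>0$ somewhere, then $\mathcal C_1(N,L)=\Gamma(N,L)+o(\log N)$, uniformly in $L$.*

The logistic function has Schwarzian $-1/2$ and the Gaussian distribution function has Schwarzian $-1-u^2/2$, so both fall under (a). Every sigmoid with log-concave derivative falls under (b), including smooth saturating versions of the threshold-linear response. A sigmoid whose derivative has two separate peaks falls under (c).

For strong coupling and $L=N^\beta$, the results are as follows.

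| Gates and neurons | $\lim\mathcal C_d/\log N$ |
|---|---|
| One bin, $\operatorname{Sch}f<0$ | $\max\{\frac12-\beta,\,0\}$ |
| One bin, $\operatorname{Sch}f\le0$, with an affine segment | $\max\{\frac{1-\beta}2,\,0\}$ |
| One bin, $\operatorname{Sch}f>0$ somewhere | $\max\{\frac{1-\beta}2,\,\frac13\}$ |
| Any fixed $d\ge2$, any sigmoid | $\max\{\frac{1-\beta}2,\,\frac13\}$ |

## Discussion

In the SGSC framework, gates route information and synapses process it [7]. Theorem 2 shows that gates can also repair it, without receiving any information about the signal. At depth $L=N$, the exactly linear transfer of Theorem 3(b) retains only a bounded number of bits. A periodic schedule of two-bin gates, acting on the same neurons, retains about $\frac13\log_2N$.

Theorem 3 also clarifies two familiar regimes. The optimal schedule in part (a) has unit gain at an inflection point, which is the counterpart in this model of the cusp tuning of [8]. For these neurons, no sequence of brief gates improves on it by more than a constant. The last assertion of part (b) is an information-theoretic form of all-or-none propagation: asymptotically, at most one bit survives when $L/N\to\infty$, however the brief gates are chosen.

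Overlapping pulses were introduced in [7] for speed and robustness. By Theorem 1, at strong coupling they add nothing to the leading order of the capacity, since non-overlapping two-bin gates already attain it.

These conclusions concern all-to-all coupling, conditionally independent firing and a fixed number of bins. We have not proved them for continuous-time integrate-and-fire networks. They are also asymptotic, and the constants in the construction may be large. Whether short schedules give useful correction at cortical population sizes remains open.

## Materials and Methods

### The Pulse-Gated Chain

Let layer $j$ be gated at times $t_{j,1}<t_{j,2}<\cdots$ and be silent otherwise. With the exponential synapses of [7], and a factor $1/\tau$ absorbed into $S$,
$$(W_j)_{ll'}=S\,e^{-(t_{j,l}-t_{j-1,l'})/\tau}\,\mathbf 1\{t_{j,l}>t_{j-1,l'}\}.$$
Overlapping pulses correspond to interleaved bins. Our upper bounds use only that the entries of $W_j$ lie in $[0,S]$.

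All inputs lie in $J=[-H,H+dS]$. On this interval $f$, $1-f$ and $f'$ are bounded away from zero. Write $|\cdot|$ for the $\ell^1$ norm. The laws of a layer under two inputs in $J$ then satisfy
$$\mathrm{KL}(\tilde u\,\|\,u)\le CN|\tilde u-u|^2. \tag{2}$$

Several copies of the chain can be run with *common noise*. Each neuron and bin receives one uniform random variable, and the neuron fires in a given copy if that variable lies below its firing probability there. Common noise preserves the componentwise order of states.

### Steering and the Loss of Information

Fix a window of consecutive layers. The *agreement* of two initial states $x,y$ is
$$\sum_z\min\{P_x(z),P_y(z)\},$$
where $P_x,P_y$ are their laws at the end of the window. We bound it below using generalized couplings, a method from the ergodic theory of Markov processes [16].

In a *steered* copy of the chain, the input $u_j$ prescribed by (1) is replaced by an input $\tilde u_j$ with entries in $J$. It may depend on the past of all copies. The *cost* is $N\sum_j|\tilde u_j-u_j|^2$.

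**Lemma 1.** *Suppose that steered copies started at $x$ and $y$ each have expected cost at most $E$, and coincide at the end of the window with probability at least $p$. Then the agreement of $x$ and $y$ is at least $\frac p2e^{-C(1+E)/p}$.*

*Proof.* Let $Q_x,Q_y$ be the final laws of the steered copies. By (2), the chain rule and convexity of relative entropy, $\mathrm{KL}(Q_x\|P_x)\le CE$. Since $\sum Q_x\log_+(P_x/Q_x)\le1$, we get $\sum Q_x\log_+(Q_x/P_x)\le CE+1$.

Put $R=4(CE+1)/p$. The set where $Q_x>e^RP_x$ has $Q_x$-mass at most $p/4$, and likewise for $y$. The measure $\min(Q_x,Q_y)$ has mass at least $p$, hence at least $p/2$ outside these two sets. There, $\min(P_x,P_y)\ge e^{-R}\min(Q_x,Q_y)$. ∎

We say that *scale $k$ merges in $t$ layers at rate $\gamma$* if the following holds for every schedule and every window of $t$ layers. For any $K\ge k$ distinct, totally ordered initial states, the agreements of adjacent pairs sum to at least $\gamma K$.

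**Lemma 2.** *Suppose that each scale $k_i=2^ik_0\le\sqrt N$ merges in $t_i$ layers at rate $\gamma_i$. Then $\mathcal C_d(N,L)\le\log k_0+C$ whenever $L\ge2+C\sum_it_i/\gamma_i$.*

*Proof.* If $x\le y$, then $P_x$ is stochastically below $P_y$. This remains true after their common part is subtracted from both. Strassen's theorem [17] states that stochastically ordered measures of equal mass on a finite poset have an ordered coupling. Hence $P_x$ and $P_y$ have an ordered coupling in which the probability of equality is their agreement. Gluing these couplings for adjacent pairs moves any finite, totally ordered set of states through a window and preserves its order.

Send all inputs $X_0\in[0,1]$ through layer 1 with common noise. This produces finitely many ordered states. Use the glued couplings from then on, and let $K$ be the current number of distinct states. We obtain a random map, independent of $X_0$, that realizes the channel. Conditioning on this map gives
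$$I(X_0;\text{current layer})\le\mathbb E\log K\le\log\mathbb EK. \tag{3}$$

By (2) and Pinsker's inequality, the one-step laws from $x$ and $y$ differ by at most $C\sqrt N|x-y|$ in total variation. Adjacent gaps sum to at most $d$, so $\mathbb EK\le C\sqrt N$ at layer 2. This settles the case $k_0>\sqrt N$.

If scale $k$ merges at rate $\gamma$, the count $K'$ after one window satisfies
$$\mathbb E\big[(K'-k+1)_+\mid\text{past}\big]\le(1-\gamma)(K-k+1)_+. \tag{4}$$
Indeed, $K'\le K$, and for $K\ge k$ convexity gives $(K'-k+1)_+\le(K'/K)(K-k+1)$.

Thus $C/\gamma_i$ windows reduce $\mathbb EK$ from a fixed multiple of $k_i$ to at most $2k_i$. Descend through the scales to $k_0$, and apply (3) and data processing. ∎

### Blocks of Gates

The lower bounds use a scalar chain
$$x_{j+1}=g(a_{j+1}x_j+h_{j+1})+\text{noise}, \tag{5}$$
where the noise is a centered average of $N$ conditionally independent bounded variables. Any gain $a_{j+1}\in(0,S)$ can be obtained by choosing the delay between gates. Single-bin gates give (5) with $g=f$.

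For non-overlapping two-bin gates, place the bins a time $\tau$ apart and put $\vartheta=e^{-1}$. Use heights $h$ and $\vartheta(h-\Delta)$, and let $x_j=(\vartheta X_{j,1}+X_{j,2})/(1+\vartheta)$. Then (5) holds with
$$g(u)=\frac{\vartheta f(u)+f(\vartheta(u-\Delta))}{1+\vartheta}.$$

For large $\Delta$, this sigmoid has positive Schwarzian somewhere. Otherwise $(g')^{-1/2}$ would be convex. The bound $g'\ge\vartheta f'(0)/(1+\vartheta)$, which holds at $0$ and at $\Delta$, would then hold on all of $[0,\Delta]$, contradicting $\int g'\le1$. So in Theorems 1(b), 2 and 3(c) we may assume that $\operatorname{Sch}g>0$ somewhere.

Fix a finite set $\mathcal U\subset\mathbb R$ and a number $\Lambda>1$. For $v\in\mathcal U$ and $\lambda\in(1/\Lambda,\Lambda)$, define
$$e_{v,\lambda}(z)=\frac{g(v+\lambda z)-g(v)}{\lambda g'(v)}=z+O(z^2).$$
Assign to layer $j$ such a pair $(v_j,\lambda_j)$, together with $\alpha_j\in[\frac12,2]$ and $\beta_j\in[-1,1]$. Read its activity as
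$$z_j=\alpha_j\frac{x_j-g(v_j)}{\lambda_jg'(v_j)}+\beta_j .$$
Choose the next gate so that $a_{j+1}x_j+h_{j+1}=v_{j+1}+\lambda_{j+1}z_j$. This is possible once $S$ and $H$ exceed thresholds determined by $g$, $\mathcal U$ and $\Lambda$. Then
$$z_{j+1}=\alpha_{j+1}e_{v_{j+1},\lambda_{j+1}}(z_j)+\beta_{j+1}+\xi_{j+1}. \tag{6}$$
The $z_j$ lie in a fixed bounded interval. By Hoeffding's lemma, $\xi_{j+1}$ is conditionally centered and sub-Gaussian with variance parameter $C/N$. In a periodic schedule, we read $X_0$ in the same way as the last layer of a period.

A *word* is a nonempty composition of maps $e_{v,\lambda}$. A *block* is a word followed by $z\mapsto\alpha z+\beta$.

**Lemma 3.** *Consider a block of bounded length with noiseless map $G$, and perturb the entries of its $W_j,h_j$ by at most $\eta\le1$. Let $\Psi$ satisfy $|\Psi'|\le A_1$ and $\operatorname{Lip}\Psi'\le A_2$. Then $\Psi(z_{\rm out})-\Psi(G(z_{\rm in}))$ is the sum of*

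- *boundedly many martingale differences, each conditionally sub-Gaussian with variance parameter $CA_1^2/N$, and*
- *a remainder of size at most $C(A_1+A_2)/N+CA_1\eta$.*

*Proof.* The perturbation adds $O(\eta)$ to (6). Let $\Psi_i$ be $\Psi$ composed with the noiseless maps after layer $i$. Let $y_i$ be the noiseless, unperturbed image of $z_{i-1}$. The difference telescopes into terms
$$\Psi_i(y_i+\xi_i)-\Psi_i(y_i)+O(A_1\eta).$$
The first difference is bounded by $CA_1|\xi_i|$. By Taylor's formula its conditional mean is $O((A_1+A_2)/N)$. Subtract these means. ∎

## Appendices

### Appendix 1: The Upper Bound for Arbitrary Gates

We combine steering with a bounded distortion estimate of Denjoy type [18].

**Lemma 4.** *For $k\ge2$ and $1\le t\le k$, scale $k$ merges in $t$ layers at rate $c\exp(-CN/(tk^2))$.*

*Proof.* Run the $K\ge k$ ordered states with common noise, and number the layers of the window $0,\dots,t$. In each layer the adjacent gaps sum to at most $d$. Hence at least $(K-1)/2\ge K/4$ adjacent pairs $X_j\le Y_j$ satisfy
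$$\mathbb E\sum_{j<t}\ell_j\le\frac{4dt}{k},\qquad \ell_j=|Y_j-X_j|.$$
Fix such a pair. We steer a third copy $Z$, started at $Y_0$ and using the same noise, onto $X$.

The event $\mathcal G=\{\sum_{j<t}\ell_j\le8dt/k\}$ has probability at least $1/2$. Call $j$ *narrow* if $\ell_j\le16d/k$. Set $q_0=1$. Let $q_{j+1}=(q_j-2/t)_+$ if $j$ is narrow, and $q_{j+1}=q_j$ otherwise. On $\mathcal G$ at least $t/2$ indices are narrow, so $q_t=0$.

Let $M_j=\exp(C_1\sum_{i<j}\ell_i)$, where $C_1=S\max_J|f''/f'|$. We construct auxiliary vectors $\hat Z_j$, starting from $\hat Z_0=Y_0$, with
$$0\le\hat Z_j-X_j\le\min(1,q_jM_j)\,(Y_j-X_j). \tag{7}$$

Let $u^X,u^Y$ be the inputs of $X,Y$ in layer $j+1$. Give $Z$ the input
$$\tilde u=u^X+\frac{q_{j+1}}{q_j}W_{j+1}(\hat Z_j-X_j),$$
with the convention $0/0=0$. Since $W_{j+1}$ is nonnegative,
$$u^X\le\tilde u\le u^Y,\qquad \tilde u-u^X\le q_{j+1}M_j(u^Y-u^X).$$
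In each bin, define
$$\rho_l=\frac{f(\tilde u_l)-f(u^X_l)}{f(u^Y_l)-f(u^X_l)},\qquad \hat Z_{j+1,l}=X_{j+1,l}+\rho_l(Y_{j+1,l}-X_{j+1,l}).$$
On $[u^X_l,u^Y_l]$, the derivative $f'$ varies by a factor of at most $e^{C_1\ell_j}$. Thus $\rho_l\le\min(1,q_{j+1}M_{j+1})$, which proves (7) at $j+1$.

The difference $Z_{j+1,l}-\hat Z_{j+1,l}$ is an average of $N$ conditionally independent centered variables bounded by 1. Each vanishes unless its uniform variable lies between $f(u^X_l)$ and $f(u^Y_l)$. Therefore
$$\mathbb E\big[|Z_{j+1}-\hat Z_{j+1}|^2\mid\text{past}\big]\le C\ell_j/N. \tag{8}$$

Abandon steering at the first $j$ with $\sum_{i<j}\ell_i>8dt/k$. Until then $M_j\le C$, because $t\le k$. The steering applied in layer $j+1$ is
$$\tilde u-(W_{j+1}Z_j+h_{j+1})=W_{j+1}(\hat Z_j-Z_j)-\Big(1-\frac{q_{j+1}}{q_j}\Big)W_{j+1}(\hat Z_j-X_j).$$
By (7), the last term has norm at most $C(q_j-q_{j+1})\ell_j\le C/(tk)$. With (8), the expected cost is at most
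$$C\,\mathbb E\sum_{j<t}\ell_j+\frac{CN}{tk^2}\le C+\frac{CN}{tk^2}.$$

On $\mathcal G$, the copies $Z$ and $X$ receive the same input in layer $t$, so $Z_t=X_t$. Lemma 1 completes the proof. ∎

*Proof of Theorem 1(a).* For $N^{1/3}\le k\le\sqrt N$, use Lemma 4 with $t=\lceil N/k^2\rceil\le k$. The rate is bounded below by a constant. Lemma 2 then gives
$$\mathcal C_d(N,L)\le\max\{\tfrac12\log(N/L),\ \tfrac13\log N\}+C,$$
which suffices for $L\le N$.

For $k<N^{1/3}$, use $t=k$. For $2\le k_0\le N^{1/3}$, Lemma 2 gives $\mathcal C_d\le\log k_0+C$ whenever
$$L\ge CN^{1/3}\exp(CN/k_0^3).$$
If $L>N$ and $N$ is large, then $CN^{1/3}\le\sqrt L$. We may therefore take
$$k_0=\max\{2,\lceil(2CN/\log L)^{1/3}\rceil\}.$$
For bounded $N$, use $\mathcal C_d\le d\log(N+1)$. ∎

### Appendix 2: The Upper Bounds for Brief Gates

Here $d=1$ and $\operatorname{Sch}f\le0$. The mean of layer $j$ is $f(a_jX_{j-1}+h_j)$. We may assume $a_j>0$, since a zero gain erases the input.

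#### Cross-Ratios

For $x_1\le x_2\le x_3\le x_4$, define
$$r=\frac{x_2-x_1}{x_3-x_1},\qquad r'=\frac{x_4-x_3}{x_4-x_2},\qquad B=rr',\qquad D=\min(x_3-x_1,\ x_4-x_2),$$
again with $0/0=0$. Let $m$ be the smallest of the three consecutive gaps. The first lemma is a quantitative form of the classical cross-ratio inequality [18, 19].

**Lemma 5.** *Let $p_i=f(ax_i+h)$, with $a>0$ and all inputs in $J$. Then $B(p)\le B(x)$. If $\operatorname{Sch}f<0$, then $B(p)\le B(x)-c\,m(p)^2$.*

*Proof.* If a gap vanishes, $B$ is unchanged and $m(p)=0$. So assume that all gaps are positive. Consider the smooth function
$$\Omega(u,v)=-\partial_u\partial_v\log\frac{f(v)-f(u)}{v-u}=\frac1{(v-u)^2}-\frac{f'(u)f'(v)}{(f(v)-f(u))^2}.$$
On the diagonal it equals $-\operatorname{Sch}f/6$. The function $w=(f')^{-1/2}$ is convex, and comparison with its chord gives, for $u<v$,
$$f(v)-f(u)=\int_u^vw^{-2}\ge\frac{v-u}{w(u)w(v)}.$$
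Thus $\Omega\ge0$. If $\operatorname{Sch}f<0$, the inequality is strict, and compactness gives $\Omega\ge c$ on $J^2$.

For consecutive gaps $\Delta_1,\Delta_2,\Delta_3$ with sum $\ell$, we have $B/(1-B)=\Delta_1\Delta_3/(\Delta_2\ell)$. Writing $u_i=ax_i+h$, it follows that
$$\log\frac{B(x)}{1-B(x)}-\log\frac{B(p)}{1-B(p)}=\int_{u_1}^{u_3}\!\!\int_{u_2}^{u_4}\Omega .$$
This proves the first claim.

In the strict case, the integral lies between $c(p_3-p_1)(p_4-p_2)$ and $C$. The derivative of the logistic function changes by a bounded factor over a bounded interval. So, using the gaps of $p$,
$$B(x)-B(p)\ge cB(p)(1-B(p))(p_3-p_1)(p_4-p_2)=c\,\frac{\Delta_1\Delta_2}{\Delta_1+\Delta_2}\cdot\frac{\Delta_3\ell}{\Delta_2+\Delta_3}\ge\frac c2\,m(p)^2 .$$
∎

**Lemma 6.** *Let $X$ be generated with common noise from ordered means $p$ with $D(p)>0$. Then*
$$\mathbb E\,r(X)\le r(p)+\frac{2}{N(p_3-p_1)^2},$$
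*the symmetric bound holds for $r'$, and $\mathbb E\,B(X)\le B(p)+8/(ND(p)^2)$.*

*Proof.* Let $\eta_1,\eta_2$ be the deviations of $X_2-X_1$ and $X_3-X_1$ from their means. Both have variance at most $1/N$. With $\zeta=r(X)-r(p)$, we have the exact identity
$$(p_3-p_1)\,\zeta=\eta_1-r(X)\eta_2 .$$
Since $0\le r\le1$, this gives $\mathbb E\zeta^2\le4/(N(p_3-p_1)^2)$. It also gives $(p_3-p_1)\mathbb E\zeta=-\mathbb E[\zeta\eta_2]$, and the first bound follows from Cauchy–Schwarz. For $B$, expand the product $rr'$ and use Cauchy–Schwarz once more. ∎

#### Steering a Cell

From three consecutive initial states $x<y<z$, start four copies at $(x,y,y,z)$. Call them a *cell*. The cell is *live* while $X_1<X_2$ and $X_3<X_4$.

When a live cell enters a layer, let $p$ be its vector of unsteered means. Steer the two inner copies so that their means become
$$\tilde p_2=\max\Big\{p_1,\ p_2-\frac4{N(p_3-p_1)}\Big\},\qquad \tilde p_3=\min\Big\{p_4,\ p_3+\frac4{N(p_4-p_2)}\Big\}.$$
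Dead cells are not steered, so their coincident copies stay together. All cells use the same common noise, and the order of all copies is preserved.

Put $\epsilon=1/(ND(p)^2)$. Since $f'$ is bounded below on $J$, the step costs at most $C\min(1,\epsilon)$. We claim that
$$\mathbb E\sum_{j\text{ entered live}}\min(1,\epsilon_j)\le2. \tag{9}$$

If $\tilde p_2=p_1$ or $\tilde p_3=p_4$, the cell dies and $B$ becomes zero. Such a step occurs at most once.

For any other step, assume by symmetry that $p_3-p_1\le p_4-p_2$. Then $r(p)\le r'(p)$. Steering can only enlarge the denominators of $r$ and $r'$, so Lemma 6, applied to the steered means, gives
$$\mathbb E\,r(X)\le r(p)-2\epsilon,\qquad \mathbb E\,r'(X)\le r'(p).$$
By Cauchy–Schwarz,
$$\mathbb E\sqrt{B(X)}\le\sqrt{(r(p)-2\epsilon)\,r'(p)}\le\sqrt{B(p)}-\epsilon .$$
By Lemma 5, $B(p)$ is at most the value of $B$ in the preceding layer. Since $0\le B\le1$, summing proves (9).

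In particular, every cell has bounded expected cost. Suppose that the expected fraction of dead cells at the end of a window is at least $1/8$. Then at least $1/16$ of the cells die with probability at least $1/16$. In each of these, one of its two adjacent pairs coincides with probability at least $1/32$. By Lemma 1, that pair has agreement at least $c$. Hence, if the number of cells is proportional to $K$, we obtain merging at a constant rate.

#### Nonpositive Schwarzian

Let $3\le k\le\sqrt N$ and $K\ge k$. Form $n=\lfloor K/3\rfloor$ disjoint cells. Let $T$ be the number of layers in the window that are entered with at least $n/2$ live cells.

In each such layer, the values of $D$ sum to at most 1. So at least $n/4$ live cells have $D\le4/n$, and each contributes at least $ck^2/N$ to (9). Summing (9) over cells gives
$$\mathbb ET\le CN/k^2 .$$

Take a window of $\lceil4CN/k^2\rceil$ layers. With probability at least $3/4$, more than half the cells die within it. Thus scale $k$ merges in $O(N/k^2)$ layers at a constant rate. Lemma 2 gives $\mathcal C_1\le\frac12\log_+(N/L)+C$.

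With $k_0=3$, the proof of Lemma 2 gives $\mathbb EK\le6$ after $O(N)$ layers. Applying (4) repeatedly with $k=3$ gives $\mathbb EK\le2+Ce^{-cL/N}$ once $L$ exceeds a constant multiple of $N$. Now (3) gives the one-bit bound. The remaining values of $L\ge N$ are covered by the previous bound after enlarging $C$. This proves both upper bounds in Theorem 3(b).

#### Negative Schwarzian

Let $9\le k\le\sqrt N$ and $K\ge k$. Form three consecutive groups of $n=\lfloor K/9\rfloor$ cells. As *markers*, take the lowest copy in each group and the highest copy in the last group. These four copies are never steered.

Let $T$ count the layers entered with at least $n/2$ live cells in every group. For $j\le T$, let $m_j>0$ be the smallest gap between the marker means. The group inside that gap has at least $n/4$ live cells with $D\le4m_j/n$. Summing (9) over cells gives
$$\mathbb E\sum_{j\le T}\min\Big(1,\frac{n^2}{Nm_j^2}\Big)\le C. \tag{10}$$

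By Lemmas 5 and 6, the expected change of the markers' cross-ratio in layer $j$ is at most
$$-cm_j^2+8\min\Big(1,\frac1{Nm_j^2}\Big).$$
Since $0\le B\le1$, (10) implies
$$\mathbb E\sum_{j\le T}m_j^2\le C. \tag{11}$$

For every $m>0$,
$$m^2+\min\Big(1,\frac{n^2}{Nm^2}\Big)\ge\min\Big(1,\frac{2n}{\sqrt N}\Big)\ge\frac{ck}{\sqrt N}.$$
Adding (10) and (11) therefore gives $\mathbb ET\le C\sqrt N/k$.

In a window of $\lceil4C\sqrt N/k\rceil$ layers, more than $n/2$ of the $3n$ cells die with probability at least $3/4$. So scale $k$ merges in $O(\sqrt N/k)$ layers at a constant rate. Lemma 2 gives the upper bound in Theorem 3(a). ∎

### Appendix 3: Maps That Can Be Built from Gates

Let $\mathcal N_m$ be the group of jets $z+c_2z^2+\dots+c_mz^m$, under composition modulo $z^{m+1}$. Noise-free approximation by scalar networks is known for leaky-ReLU units [21]. To control noise, we need exact jets from words of bounded length. The proof uses a commutator argument familiar from the theory of nilpotent semigroups [20].

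**Lemma 7.** *Suppose that $\operatorname{Sch}g>0$ somewhere. Then $\mathcal U$ and $\Lambda$ can be chosen, independently of $m$, so that for every $m$ a neighborhood of the identity in $\mathcal N_m$ is realized by words of length at most some $n_m$.*

*Proof.* The second derivative at $0$ and the Schwarzian at $0$ are both additive under composition of words. For $e_{v,\lambda}$ they equal
$$\lambda g''(v)/g'(v)\qquad\text{and}\qquad\lambda^2\operatorname{Sch}g(v).$$
Since $g'$ is positive and integrable, $g''$ takes both signs. Also $\operatorname{Sch}g<0$ somewhere, since otherwise $(g')^{-1/2}$ would be positive and concave on $\mathbb R$, hence constant.

Start with a map $e_{v,1}$ of positive Schwarzian. If its second derivative is nonzero, cancel it with $n$ copies of a map of opposite curvature and scale $\lambda=O(1/n)$. This changes the Schwarzian by $O(1/n)$. For large $n$ we obtain a word $z+cz^3+\cdots$ with $c>0$. The same argument gives one with $c<0$. Choose $\mathcal U$ and $\Lambda$ to allow these two words, and also single maps with second derivatives of both signs.

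Let $\Sigma_m\subset\mathcal N_m$ be the semigroup of jets of words, and let
$$Z_m=\{c: z+cz^m\in\Sigma_m\}.$$
This set is closed under addition. Multiplying every $\lambda$ in a word by $\mu$ conjugates it by a dilation, which replaces $c$ by $\mu^{m-1}c$. This is allowed for $\mu$ near 1, so every nonzero element of $Z_m$ is an interior point. If $Z_m$ contains both signs, it therefore contains a positive half-line and a negative number, and so equals $\mathbb R$.

We prove $\Sigma_m=\mathcal N_m$ by induction. Given the claim for $m-1$, it suffices to find both signs in $Z_m$. For $m=2,3$ we have already done so.

For $m\ge4$, choose $P,Q\in\Sigma_m$ that reduce to $z+z^2$ and $z+z^{m-1}$ in $\mathcal N_{m-1}$. Choose $P_*,Q_*\in\Sigma_m$ that reduce to their inverses. The jets $z+cz^m$ are central in $\mathcal N_m$, and $P_*,Q_*$ differ from $P^{-1},Q^{-1}$ by such jets. Direct substitution gives
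$$P\circ Q-Q\circ P=(3-m)z^m .$$
The commutator is thus central and nontrivial. It follows that
$$P^nQ^nP_*^nQ_*^n\qquad\text{and}\qquad Q^nP^nQ_*^nP_*^n$$
have the form $z+(\pm(m-3)n^2+O(n))z^m$, with opposite signs. This completes the induction.

The jets of words of bounded length, with all scales in a compact subinterval of $(1/\Lambda,\Lambda)$, form a compact set. Countably many such sets cover $\mathcal N_m$, so one has interior by Baire's theorem. Compose it with a word that inverts one of its interior points. ∎

**Lemma 8.** *If some word satisfies $G(z)=z+O(z^{r+1})$, then*
$$\mathcal C_d(N,L)\ge\tfrac12\log(N/L)-\tfrac1r\log L-C,$$
*with $C$ depending on the word. If $G(z)=z$ near $0$, the term $\frac1r\log L$ can be omitted.*

*Proof.* Choose $\epsilon=cL^{-1/r}$, or $\epsilon=c$ in the second case, so that $|G'-1|\le1/L$ on $[-4\epsilon,4\epsilon]$. Take $z_0$ uniform on $[-\epsilon,\epsilon]$. For small $c$ this corresponds to $X_0\in[0,1]$.

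Repeat the word $L$ times, which uses at least $L$ layers. Noiseless orbits stay in $[-3\epsilon,3\epsilon]$, and $(G^L)'\ge1/4$ on $[-\epsilon,\epsilon]$.

Let $E_i$ be the deviation from the noiseless orbit after $i$ words, stopped when it first exceeds $\epsilon$ in size. By Lemma 3 with $\Psi(z)=z$, each word adds an error whose conditional mean and second moment are $O(1/N)$. Therefore
$$\mathbb EE_{i+1}^2\le(1+1/L)^2\,\mathbb EE_i^2+C/N,$$
and $\mathbb EE_L^2\le CL/N$.

Estimate $z_0$ by the point of $[-\epsilon,\epsilon]$ whose noiseless image is nearest to the output. The error is at most $C|E_L|$, whether or not stopping occurred. The Gaussian bound on differential entropy gives a mutual information of at least $\log(2\epsilon)-\frac12\log(CL/N)$. By data processing, layer $L$ carries at least as much. ∎

At an inflection point $v$ of $f$, we have $e_{v,1}(z)=z+O(z^3)$. Lemma 8 with $r=2$ completes Theorem 3(a). A point inside an affine segment completes Theorem 3(b).

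If $\operatorname{Sch}g>0$ somewhere, Lemma 7 allows every $r$. Hence, for all $r$ and $L$,
$$\mathcal C_d(N,L)\ge\tfrac12\log_+(N/L)-\tfrac1r\log N-C_r . \tag{12}$$

### Appendix 4: The Error-Correcting Schedule

We now prove Theorem 2. Constants in this appendix may depend on $\delta$. The idea is to cross an interval with a perturbed flow and return with the unperturbed one. The resulting periodic displacement is a first-order version of Mather's invariant for interval diffeomorphisms [22].

#### The Conveyor

Fix an integer $\nu\ge10/\delta$. On $(-1,1)$, define
$$V(y)=(1-y^2)^{\nu+1},\qquad s(y)=\int_0^y\frac{dy'}{V(y')} .$$
The flow of $V$ is translation in $s$. The quantity $1-y^2$ is comparable to $(1+|s|)^{-1/\nu}$. Consequently,
$$s'(y)\le C(1+|s|)^{1+1/\nu},\qquad |s''(y)|\le C(1+|s|)^{1+2/\nu}. \tag{13}$$

For an integer $b\ge2\nu$, define the correcting field $U(y)=-y(1-y^2)^bV(y)$. In the coordinate $s$, it is
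$$Q(s)=-y(s)\,(1-y(s)^2)^b,\qquad |Q(s)|+|Q'(s)|\le\frac{C}{1+s^2}.$$
Its periodization $\omega(s)=\sum_{n\in\mathbb Z}Q(s+n)$ is continuous, odd and 1-periodic.

Divide $\omega(1/4)$ by $(1-y(1/4)^2)^b$ and let $b\to\infty$. The term $n=0$ equals $-y(1/4)$. The sum of the others tends to zero by dominated convergence, because $|n+1/4|>1/4$ for $n\ne0$. We may therefore fix $b$ so that
$$\omega(1/4)<0<\omega(-1/4). \tag{14}$$

#### Implementation by Gates

Let $n_0$ be the degree of $U$, and put
$$\kappa=K^{1/\nu},\qquad\theta=1/\lceil\kappa\rceil,\qquad\epsilon=\kappa^{-1/n_0},\qquad m=3\nu n_0 .$$
Then $\kappa^{10}\le K^\delta$ and $\epsilon^m=K^{-3}$. Represent $y$ by $z=\epsilon y$.

For $R\in\{V,-V,U\}$, the time-$\theta$ flow of $R$ becomes the time-one flow of $\theta\epsilon R(z/\epsilon)$. This polynomial has coefficients $O(\epsilon)$, so its flow is $O(\epsilon)$-close to the identity in $C^{m+1}[-1,1]$.

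For large $K$, Lemma 7 provides a block with the same $m$-jet at $0$. Its constant and linear terms are supplied by $\beta=O(\epsilon)$ and $\alpha=1+O(\epsilon)$. Its length, and hence its $C^{m+1}$ norm, is bounded independently of $K$. It therefore matches the flow to within $O(K^{-3})$ on $|z|\le\epsilon$.

One period of the schedule is as follows.

1. Repeat $3K$ times: apply $1/\theta$ blocks for $V$, then one block for $U$.
2. Apply $3K/\theta$ blocks for $-V$.

A period contains $O(K\kappa)$ blocks. We call the $U$-blocks *kicks*. The $K$ messages are the intervals
$$|s+i|\le1/4,\qquad i=K+1,\dots,2K,$$
and the inputs are their centers. For large $K$, these correspond to amplitudes in $[0,1]$.

#### Noise During One Period

Continue $s(y)$ affinely, with matching slope, beyond the points where $|s|=4K$. Call the result $\bar s$, and let $\Psi(z)=\bar s(z/\epsilon)$. By (13) and $1/\epsilon\le\kappa$, Lemma 3 applies with
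$$A_1=CK\kappa^2,\qquad A_2=CK\kappa^4,\qquad\eta=K^{-2-\delta}.$$

Follow $s=\Psi(z)$ at block boundaries, stopping if $|s|>3K$. Each block acts as its ideal flow, plus martingale differences, plus a remainder. Since $N\ge K^{3+\delta}$, the remainders in one period, including the approximation errors, total at most
$$CK\kappa\cdot K\kappa^4\,\big(N^{-1}+K^{-2-\delta}+K^{-3}\big)\le C\kappa^{-5}.$$

The variance parameters of the martingale differences total at most $CK^3\kappa^5/N$. By the maximal form of the Azuma–Hoeffding inequality, their partial sums stay below $\kappa^{-2}$ in size, except with probability
$$2\exp\Big(-\frac{cN}{K^3\kappa^9}\Big)\le\exp\Big(-\frac{N}{K^{3+\delta}}\Big) \tag{15}$$
for large $K$. Outside this event, every partial sum of the block errors is $O(\theta^2)$.

#### Restoration of the Levels

Suppose that this bound holds and that the period starts at a point $s_0$ in a message interval. Without kicks or errors, the trajectory would remain in $|s|\le2K+1$, and the $l$-th kick would be due at $s_0+l$.

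An ideal kick at $s$ moves the point by
$$\theta Q(s)+O\big(\theta^2/(1+s^2)\big).$$
As long as the actual trajectory is within distance 1 of the unkicked one, the sizes of the kicks sum to at most
$$C\theta\sum_l\frac1{1+(s_0+l)^2}=O(\theta).$$
By induction over blocks, the two trajectories stay within $O(\theta)$ of each other, and stopping does not occur.

By the bound on $Q'$, the $l$-th kick is therefore
$$\theta Q(s_0+l)+O\big(\theta^2/(1+(s_0+l)^2)\big).$$
The points $s_0+l$, for $1\le l\le3K$, include all points of $s_0+\mathbb Z$ in $[-K+1,K-1]$. The omitted terms of $\omega(s_0)$ thus total $O(1/K)=O(\theta)$. The translations cancel, and the period ends at
$$s_0+\theta\,\omega(s_0)+O(\theta^2).$$

By (14), for small $\theta$ this displacement points inward on a fixed neighborhood of each endpoint of the message interval. Elsewhere it is too small to reach an endpoint. So the period ends in the interval where it began.

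At most $L$ periods are needed to pass layer $L$. A union bound with (15) gives the stated error probability. If layer $L$ lies inside a period, the decoder simulates the rest of that period. This proves Theorem 2. ∎

#### Completion of Theorems 1(b) and 3(c)

Take
$$K=\big\lfloor(N/\log(LN))^{1/(3+\delta)}\big\rfloor .$$
If $K$ is large enough for Theorem 2, the error probability is at most $1/N$. Fano's inequality then gives $\mathcal C_d\ge\log K-C$. Since $\log(LN)\le\log L\,\log N$,
$$\mathcal C_d(N,L)\ge\frac1{3+\delta}\log\frac N{\log L}-\log\log N-C_\delta . \tag{16}$$
If $K$ is too small for Theorem 2, (16) holds trivially after enlarging $C_\delta$.

The thresholds for $S$ and $H$ do not depend on $r$ or $\delta$. So we may take $r$ arbitrarily large in (12) and $\delta$ arbitrarily small in (16). This gives $\mathcal C_d\ge\Gamma-o(\log N)$ uniformly in $L$, and Theorem 1(a) is the matching upper bound. ∎
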